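# Turnpike Behavior and Horizon Thresholds in Economic Control of Heat-Convection Phenomena with Regularized State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The temperature of a room is to be kept between pointwise bounds at minimal heating cost. It obeys a linear heat equation with bounded, time-dependent convection and finitely many bounded Robin controls. The state constraints are regularized by a virtual control with parameter $\varepsilon$. Under a uniform Slater condition we prove a turnpike estimate of order $D^{-1}e^{-c\varepsilon D}$ at distance $D$ from the end of the horizon. Its constants do not depend on $\varepsilon$, and it includes the unregularized problem. We then determine how the horizon $T$ of economic model predictive control (MPC) has to be matched to a small $\varepsilon$, assuming exact forecasts. Let $\ell=\log(1/\varepsilon)$. For $1\le T\le c\ell$ the average closed-loop cost can be as large as $c/\varepsilon$. For $C\ell\le T\le c/(\varepsilon\ell)$, MPC with sampling period $T/2$ has worst-case average excess cost of order $T^{-2}$. For $T\ge1/\varepsilon$ this excess lies between $e^{-C\ell\varepsilon T}$ and $e^{-c\varepsilon T}$. The last two lower bounds hold for every deterministic controller with preview $T$. All lower bounds use control shape functions that change sign. The upper bound for MPC extends to certified reduced-order solutions.

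## 1 Introduction

We study the heating model of Mechelli and Volkwein [10]. A linear convection-diffusion equation describes the temperature in a room, finitely many heaters act on the walls, and pointwise bounds on the temperature are relaxed by a virtual control with parameter $\varepsilon$; cf. [7]. In [10] the finite-horizon problem is solved by an active set method combined with proper orthogonal decomposition (POD), with the aim of using this solver in economic MPC; see also [11]. That use presupposes that a problem with horizon $T$ yields good decisions for unlimited operation, even when $\varepsilon$ is small. We determine when this is true.

The performance theory of economic MPC rests on the turnpike property [2]. For time-varying systems, Grüne and Pirkelmann [4] assume this property together with continuity of the value function. In [3] they test both assumptions numerically on a closely related convection-diffusion model. The exponential turnpike theorems in [5, 6, 13] do not cover state constraints. The measure-turnpike results in [16] admit constraints, but concern autonomous problems. In finite dimensions, exponential decay of perturbations is known locally under linear independence of the active constraints [9, 14]. This hypothesis is not available for a continuum of constraints and finitely many controls. Algebraic gains from preview occur in online optimization with switching costs [8]. To our knowledge, no earlier result describes the dependence of the turnpike on the regularization of state constraints.

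We assume bounded measurable convection, bounded controls, a purely economic cost, exact forecasts, and the existence of one strictly feasible heating strategy. We make no assumption on the active sets. The results are as follows.

- There is a unique overtaking optimal control. Finite-horizon solutions approach it at the rate $D^{-1}e^{-c\varepsilon D}$, uniformly for $0\le\varepsilon\le1$ (Theorem 3.1 and Corollary 3.1).
- The rate $1/D$ is attained by one fixed problem for all large $D$ with $\varepsilon D\log D\le c$. In particular, the exponential turnpike property fails for the heat equation with hard state constraints (Theorem 5.1).
- For small $\varepsilon>0$ and $\ell=\log(1/\varepsilon)$, exact MPC with sampling period $T/2$ passes through the three regimes below (Theorems 4.1, 5.1 and 5.2).

| Horizon | Worst-case average excess cost | Lower bound holds for |
|---|---|---|
| $1\le T\le c\ell$ | at least $c/\varepsilon$ | MPC with any sampling period |
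| $C\ell\le T\le c/(\varepsilon\ell)$ | of order $T^{-2}$ | every deterministic controller with preview $T$ |
| $T\ge1/\varepsilon$ | between $e^{-C\ell\varepsilon T}$ and $e^{-c\varepsilon T}$ | every deterministic controller with preview $T$ |

Thus the first threshold is determined up to a constant and the second up to a logarithmic factor. The examples use shape functions of both signs, as admitted in [10].

The upper bounds rest on a version of the classical Slater estimate for multipliers that is local in time. We combine it with a differential inequality of Saint-Venant type; cf. [15]. The lower bounds in the last two regimes use a heater whose steady temperature vanishes to infinite order at a corner of the room. The first regime comes from the familiar undershoot of a system with an unstable zero.

Section 2 states the problem and proves the multiplier bound. The turnpike property is established in Section 3, and Section 4 treats MPC. Section 5 contains the lower bounds, and Section 6 concludes.

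## 2 The optimal control problem

### 2.1 The state equation

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded connected Lipschitz domain. Its boundary $\Gamma$ is the disjoint union of $\Gamma_{\mathsf c}$, which has positive measure, and $\Gamma_{\mathsf{out}}$. We put $H=L^2(\Omega)$ and $V=H^1(\Omega)$. We write $\langle\cdot,\cdot\rangle$ for the inner product of $H$ and $\|\cdot\|_q$ for the norm of $L^q(\Omega)$. For $t>0$ the state is the weak solution of

$$
\begin{aligned}
y_t-\lambda\Delta y+v\cdot\nabla y&=f&&\text{in }\Omega,\\
\lambda\partial_ny+\gamma_{\mathsf c}y&=\gamma_{\mathsf c}\textstyle\sum_{i=1}^mu_i(t)b_i&&\text{on }\Gamma_{\mathsf c},\\
\lambda\partial_ny+\gamma_{\mathsf{out}}y&=\gamma_{\mathsf{out}}y_{\mathsf{out}}(t)&&\text{on }\Gamma_{\mathsf{out}},
\end{aligned}\tag{1}
$$

with $y(0)=y_\circ\in H$. A control is *admissible* if $u_{\mathsf a}(t)\le u(t)\le u_{\mathsf b}(t)$ componentwise for almost all $t$.

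**Assumption 1** *We have $\lambda,\gamma_{\mathsf c}>0$, $\gamma_{\mathsf{out}}\ge0$, $v\in L^\infty((0,\infty)\times\Omega;\mathbb R^d)$ and $b_i\in L^\infty(\Gamma_{\mathsf c})$. The data $f:[0,\infty)\to H$ and $y_{\mathsf{out}}$ are locally square integrable. The bounds $u_{\mathsf a}\le u_{\mathsf b}$ are measurable, and all admissible controls satisfy $|u(t)|\le R$.*

Let $\gamma$ equal $\gamma_{\mathsf c}$ on $\Gamma_{\mathsf c}$ and $\gamma_{\mathsf{out}}$ on $\Gamma_{\mathsf{out}}$. The bilinear form of (1) is

$$a(t;\varphi,\psi)=\int_\Omega\lambda\nabla\varphi\cdot\nabla\psi+(v(t)\cdot\nabla\varphi)\psi\,\mathrm dx+\int_\Gamma\gamma\varphi\psi\,\mathrm dS .$$

We denote the evolution operator of the homogeneous equation by $\mathscr S(t,s)$. By the weak maximum principle it preserves positivity and is a contraction in $L^\infty(\Omega)$. We use the Gaussian bound of Daners [1]: for $0<t-s\le2$ the integral kernel of $\mathscr S(t,s)$ lies between $0$ and

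$$C(t-s)^{-d/2}\exp\big(-c|x-x'|^2/(t-s)\big),\tag{2}$$

where $C,c>0$ depend only on $\Omega$, $\lambda$ and the bounds for the coefficients.

**Lemma 2.1.** *Let Assumption 1 hold. There are $C,\omega>0$, depending on $v$ only through its supremum norm, such that for $\chi\in H$*

$$\|\mathscr S(t,s)^\star\chi\|_1\le Ce^{-\omega(t-s)}\|\chi\|_1,\qquad\|\mathscr S(t,s)^\star\chi\|_{L^1(\Gamma)}\le K(t-s)\|\chi\|_1,\tag{3}$$

*where $K(r)=Cr^{-1/2}e^{-\omega r}$. Consequently, differences of states and of their controls satisfy*

$$\|\delta y(t)\|_\infty\le Ce^{-\omega(t-s)}\|\delta y(s)\|_\infty+C\int_s^tK(t-r)|\delta u(r)|\,\mathrm dr.\tag{4}$$

*Proof.* For the first estimate it suffices to show that the adjoint equation loses a fixed fraction of its mass in two units of time. We use Moser's logarithmic test function [12]. After a time shift, let $p(s)=\mathscr S(2,s)^\star\chi$ with $\chi\ge0$ and $\|\chi\|_1=1$. Testing with $1$ shows that the lost mass is $\int_0^2\int_\Gamma\gamma p$. Suppose that it is smaller than some $\eta\le1/2$.

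By (2) we have $0\le p\le M_0$ on $(0,1)\times\Omega$ with a constant $M_0$. Put $g=\log(1+p/\eta)$ and $\Lambda=\log(1+M_0/\eta)$. Testing with $1/(p+\eta)$ gives

$$\frac{\mathrm d}{\mathrm ds}\int_\Omega g+\lambda\|\nabla g\|_2^2=-\int_\Omega\frac{p\,v\cdot\nabla g}{p+\eta}+\int_\Gamma\frac{\gamma p}{p+\eta}.$$

Hence $\int_0^1\|\nabla g\|_2^2\le C(1+\Lambda)$. From $g\le p/\eta$ we get $\gamma_{\mathsf c}\int_0^1\int_{\Gamma_{\mathsf c}}g\le1$. By concavity $g\ge\Lambda p/M_0$, so that $\|g(s)\|_1\ge\Lambda/(2M_0)$. The Poincaré inequality $\|g\|_1\le C(\|\nabla g\|_2+\|g\|_{L^1(\Gamma_{\mathsf c})})$ now yields $\Lambda\le C(1+\sqrt\Lambda)$. Thus $\eta\ge c$, which proves the first estimate.

The integral of (2) over $x'\in\Gamma$ is at most $C(t-s)^{-1/2}$. This gives the second estimate for $t-s\le1$. For $t-s>1$ we combine it with the first one. Finally, (4) follows by duality. □

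### 2.2 The state-constrained optimization problem

Let $y_{\mathsf a}\le y_{\mathsf b}$ be measurable functions on $(0,\infty)\times\Omega$, and let $\Pi$ be the pointwise projection onto $[y_{\mathsf a},y_{\mathsf b}]$. As in [10], the state constraints are relaxed to $y_{\mathsf a}\le y+\varepsilon w\le y_{\mathsf b}$. The cheapest virtual control is $w=(\Pi y-y)/\varepsilon$. The economic cost is therefore

$$J^\varepsilon_{s,s'}(u)=\frac12\int_s^{s'}|u|^2+\|w\|_2^2\,\mathrm dt,\qquad0<\varepsilon\le1 .$$

Positive weights in the cost can be absorbed into $b_i$, the control bounds and $\varepsilon$. For $\varepsilon=0$ the cost is $\frac12\int|u|^2$ if $y_{\mathsf a}\le y\le y_{\mathsf b}$, and $+\infty$ otherwise.

**Assumption 2** *There are $\tau>0$ and an admissible control $u^{\mathsf s}$ whose state satisfies $y_{\mathsf a}+\tau\le y^{\mathsf s}\le y_{\mathsf b}-\tau$ almost everywhere in $(0,\infty)\times\Omega$.*

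By (4), there is an $M$ with $\|y(t)-y^{\mathsf s}(t)\|_\infty\le M$ for all states reachable from $y_\circ$. An *initial pair* $(t_\circ,y(t_\circ))$ is always required to satisfy this bound. Then all subsequent states stay within a fixed distance of $y^{\mathsf s}$. We call the pair *strictly feasible* if some admissible control keeps the margin $\tau$ on $(t_\circ,\infty)$. In particular, $(0,y_\circ)$ is strictly feasible.

Given an initial pair and a final time $t_{\mathsf f}$, we consider

$$\min J^\varepsilon_{t_\circ,t_{\mathsf f}}(u)\quad\text{s.t.}\quad u\text{ admissible}.\tag{$\mathbf P^\varepsilon$}$$

This strongly convex problem has a unique solution if $\varepsilon>0$ or if the pair is strictly feasible. Its value for the pair $(0,y_\circ)$ and $t_{\mathsf f}=L$ is denoted by $V_L^\varepsilon$. Clearly $V_L^\varepsilon\le V_L^0\le R^2L/2$.

From now on, positive constants $c,C$ depend only on the *structural data*: $\Omega$, $\Gamma_{\mathsf c}$, $\lambda$, $\gamma$, $m$, $R$, $\tau$, $M$ and the supremum norms of $v$ and $b_i$.

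### 2.3 First-order optimality conditions

Let $\varepsilon>0$, and let $u$ solve $(\mathbf P^\varepsilon)$ with state $y$. The multiplier and the adjoint state are

$$\beta=\frac{y-\Pi y}{\varepsilon^2}=-\frac w\varepsilon,\qquad p(s)=-\int_s^{t_{\mathsf f}}\mathscr S(t,s)^\star\beta(t)\,\mathrm dt .$$

For every admissible $u'$ and almost every $t$ we have (cf. [10, Section 2.3])

$$\sum_{i=1}^m\Big(u_i-\gamma_{\mathsf c}\int_{\Gamma_{\mathsf c}}b_ip\,\mathrm dS\Big)(u_i'-u_i)\ge0 .\tag{5}$$

**Lemma 2.2.** *Let Assumptions 1 and 2 hold, $\varepsilon>0$ and $t_\circ\le s\le s'\le t_{\mathsf f}$. Every admissible trajectory $(u',y',w')$ on $(s,s')$, with arbitrary initial state, satisfies*

$$J^\varepsilon_{s,s'}(u')-J^\varepsilon_{s,s'}(u)\ge\frac12\int_s^{s'}|u'-u|^2+\|w'-w\|_2^2\,\mathrm dt+\Big[\langle p,y'-y\rangle\Big]_s^{s'} .\tag{6}$$

*Proof.* The function $y\mapsto\frac12|y-\Pi y|^2$ is convex and its derivative is $1$-Lipschitz. Hence

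$$\tfrac12\|w'\|_2^2-\tfrac12\|w\|_2^2\ge\langle\beta,y'-y\rangle+\tfrac12\|w'-w\|_2^2.$$

The state equation, the adjoint equation and (5) give

$$\frac{\mathrm d}{\mathrm dt}\langle p,y'-y\rangle\le\langle\beta,y'-y\rangle+u\cdot(u'-u).\tag{7}$$

Expanding $|u'|^2$ and integrating proves the claim. □

The next lemma bounds the adjoint state independently of both $\varepsilon$ and the length of the horizon.

**Lemma 2.3.** *Let Assumptions 1 and 2 hold and $0<\varepsilon\le1$. There is a structural constant $C_\circ$ such that $\|p(s)\|_1\le C$ for all $s\in[t_\circ,t_{\mathsf f}]$ with $s\ge t_\circ+C_\circ\log(1/\varepsilon)$. If the initial pair is strictly feasible, the bound holds for all $s\in[t_\circ,t_{\mathsf f}]$.*

*Proof.* Let $(\hat u,\hat y)$ be a trajectory with margin $\tau$. In the strictly feasible case we choose it with $\hat y(t_\circ)=y(t_\circ)$. Otherwise we take $(u^{\mathsf s},y^{\mathsf s})$. The difference $\delta=\hat y-y$ is bounded. Since $\beta$ is positive only where $y>y_{\mathsf b}$ and negative only where $y<y_{\mathsf a}$, we have $\beta\delta\le-\tau|\beta|$.

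Put $\vartheta(t)=e^{-\kappa|t-s|}$ with $0<\kappa\le\omega/2$. The control $u'=u+\vartheta(\hat u-u)$ is admissible. Its state, started at $y(t_\circ)$, is $y+\vartheta\delta+z$ with

$$z(t)=-\vartheta(t_\circ)\mathscr S(t,t_\circ)\delta(t_\circ)-\int_{t_\circ}^t\vartheta'(r)\mathscr S(t,r)\delta(r)\,\mathrm dr .$$

Since $|\vartheta'(r)|\le\kappa e^{\kappa(t-r)}\vartheta(t)$, the integral is bounded in $L^\infty(\Omega)$ by $C\kappa\vartheta(t)$. We fix $\kappa$ so that $C\kappa\le\tau/2$. Now integrate (7) over $(t_\circ,t_{\mathsf f})$, where both boundary terms vanish, and use $|\beta|\le C\varepsilon^{-2}$. This gives

$$\frac\tau2\int_{t_\circ}^{t_{\mathsf f}}\vartheta\|\beta\|_1\,\mathrm dt\le C+C\varepsilon^{-2}e^{-\kappa(s-t_\circ)}\|\delta(t_\circ)\|_\infty .$$

By (3), $\|p(s)\|_1$ is bounded by a multiple of the left-hand side. The claim follows with $C_\circ=2/\kappa$. □

## 3 The turnpike property

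**Theorem 3.1.** *Let Assumptions 1 and 2 hold and $0\le\varepsilon\le1$. For $i=1,2$ let $(u^i,y^i)$ solve $(\mathbf P^\varepsilon)$ on $(t_\circ^i,t_{\mathsf f}^i)$. Put $D_\circ=0$ if both initial pairs are strictly feasible. Otherwise assume $\varepsilon>0$ and put $D_\circ=C_\circ\log(1/\varepsilon)$. Let $D>0$ and $s\le s'\le\min_it^i_{\mathsf f}-D$, and suppose that either*

1) *$s\ge\max_it^i_\circ+D_\circ+D$, or*
2) *the initial pairs coincide, $s=t_\circ$ and $s'\ge t_\circ+D_\circ$.*

*Then*

$$\int_s^{s'}|u^1-u^2|^2+\|y^1-y^2\|_\infty^2\,\mathrm dt\le C\,\frac{e^{-c\varepsilon D}}D .\tag{8}$$

*Proof.* Let $\varepsilon>0$, and let $\delta$ denote differences between the two solutions. For $0\le r\le D$ put $I_r=[s-r,s'+r]$ in case 1) and $I_r=[t_\circ,s'+r]$ in case 2). The symbol $\sum$ stands for the sum over the endpoints of $I_r$ that move with $r$. Define

$$e(t)=\|\delta y(t)\|_\infty,\qquad\pi(t)=\varepsilon\|\delta p(t)\|_1,\qquad E(r)=\int_{I_r}|\delta u|^2+\|\delta w\|_2^2\,\mathrm dt,$$

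and

$$F(r)=E(0)+\int_{I_r}e^2+\pi^2\,\mathrm dt .$$

Then $F'=\sum(e^2+\pi^2)$ almost everywhere. By Lemma 2.3, $\|\delta p\|_1\le C$ at the moving endpoints. In particular $F'\le C$.

We apply (6) to each solution, with the other as competitor, and add the two inequalities. In case 2) the fixed endpoint contributes nothing because $\delta y(t_\circ)=0$. Thus

$$E(r)\le\sum e\,\|\delta p\|_1\le C\min\big\{\sqrt{F'(r)},\,F'(r)/\varepsilon\big\}.\tag{9}$$

With $t'=s'+r$, the adjoint equation and (3) give

$$\pi(t)\le Ce^{-\omega(t'-t)}\pi(t')+C\int_t^{t'}e^{-\omega(\sigma-t)}\|\delta w(\sigma)\|_2\,\mathrm d\sigma .$$

Young's convolution inequality, applied to this estimate and to (4), yields $F\le C(E+F')$. Combining this with (9), $F'\le C$ and $\varepsilon\le1$, we arrive at

$$F'\ge c\max\{F^2,\varepsilon F\}\quad\text{a.e. in }(0,D).$$

We may assume $F(0)>0$. Integrating $F'\ge cF^2$ over $(D/2,D)$ gives $F(D/2)\le C/D$. Integrating $F'\ge c\varepsilon F$ over $(0,D/2)$ gives $F(0)\le e^{-c\varepsilon D/2}F(D/2)$. This proves (8).

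It remains to treat $\varepsilon=0$. For a strictly feasible pair, the cost of the solution $u^\varepsilon$ of $(\mathbf P^\varepsilon)$ is at most $\frac12\|u^0\|_{L^2}^2$. Hence every weak limit point as $\varepsilon\to0$ is feasible and optimal, and $u^\varepsilon\to u^0$ strongly in $L^2$. By (4), the estimate (8) passes to the limit. □

**Corollary 3.1.** *Let Assumptions 1 and 2 hold and $0\le\varepsilon\le1$. Let $u_T$ solve $(\mathbf P^\varepsilon)$ on $(0,T)$ with initial state $y_\circ$. There is an admissible control $u_\infty$ on $(0,\infty)$ such that*

$$\int_0^{T-D}|u_T-u_\infty|^2+\|y_T-y_\infty\|_\infty^2\,\mathrm dt\le C\,\frac{e^{-c\varepsilon D}}D\qquad\text{for }0<D<T.\tag{10}$$

*It is the unique overtaking optimal control. More precisely, every admissible $u$ satisfies*

$$\liminf_{L\to\infty}\big(J^\varepsilon_{0,L}(u)-J^\varepsilon_{0,L}(u_\infty)\big)\ge\tfrac12\|u-u_\infty\|^2_{L^2(0,\infty)} .$$

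*Proof.* By case 2) of Theorem 3.1, the controls $u_T$ converge in $L^2_{\rm loc}$ as $T\to\infty$, and the limit satisfies (10). Since they are bounded, they also converge in $L^3_{\rm loc}$. As $K\in L^{3/2}(0,\infty)$, the states converge in $L^\infty(\Omega)$ at every time.

Apply (6) and Lemma 2.3 to $u_T$ on $(0,L)$. Let first $\varepsilon\to0$, if hard constraints are considered, and then $T\to\infty$. We obtain

$$J^\varepsilon_{0,L}(u)-J^\varepsilon_{0,L}(u_\infty)\ge\tfrac12\|u-u_\infty\|^2_{L^2(0,L)}-C\|y(L)-y_\infty(L)\|_\infty .$$

The last term is bounded. If $u-u_\infty\in L^2(0,\infty)$, then $u-u_\infty\in L^3(0,\infty)$, and this term tends to zero by (4). □

## 4 Economic model predictive control

We consider MPC without terminal conditions and allow the open-loop problems to be solved inexactly.

**Algorithm 1** (Economic MPC)

1. Choose a horizon $T$, a sampling period $h\in(0,T)$ and a tolerance $\eta\ge0$. Set $j=0$.
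2. At $t_j=jh$, starting from the current state, compute an admissible plan $\tilde u$ on $(t_j,t_j+T)$ whose cost exceeds the minimum in $(\mathbf P^\varepsilon)$ by at most $\eta$.
3. Apply $u^{\mathsf{cl}}=\tilde u$ on $(t_j,t_{j+1})$. Increase $j$ by one and return to step 2.

The *average excess cost* of a control $u$ on $(0,\infty)$ is

$$\mathcal E(u)=\limsup_{L\to\infty}\frac{J^\varepsilon_{0,L}(u)-V_L^\varepsilon}L .$$

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, $0<\varepsilon\le1$ and $T-h\ge3C_\circ\log(1/\varepsilon)$. Put*

$$\Phi=\frac{e^{-c\varepsilon(T-h)}}{T-h}+\sqrt{\frac\eta{T-h}}+\eta .$$

*Then for every $L=nh$, $n\in\mathbb N$, Algorithm 1 satisfies*

$$J^\varepsilon_{0,L}(u^{\mathsf{cl}})\le V^\varepsilon_L+C+Cn\Phi .$$

*Hence $\mathcal E(u^{\mathsf{cl}})\le C\Phi/h$. For $h=T/2$ and $\eta=0$ this gives $\mathcal E(u^{\mathsf{cl}})\le CT^{-2}e^{-c\varepsilon T}$.*

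*Proof.* We omit the index $\varepsilon$ and put $L'=L+T$ and $D=(T-h)/3$. Fix $j<n$, and let $(\tilde u,\tilde y)$ be the plan made at $t_j$. Starting from the respective closed-loop states, let

- $u^1$ be optimal on $(t_j,t_j+T)$,
- $u^2$ be optimal on $(t_j,L')$,
- $u^3$ be optimal on $(t_{j+1},L')$.

The loss in step $j$ is

$$d_j=J_{t_j,t_{j+1}}(\tilde u)+J_{t_{j+1},L'}(u^3)-J_{t_j,L'}(u^2).$$

For any $s\in[t_{j+1}+D,t_{j+1}+2D]$, it is the sum of the left-hand sides of the following four inequalities:

$$
\begin{aligned}
J_{t_{j+1},s}(u^3)-J_{t_{j+1},s}(\tilde u)&\le\langle p^3,y^3-\tilde y\rangle(s),\\
J_{t_j,s}(\tilde u)-J_{t_j,s}(u^1)&\le\eta+\langle p^1,\tilde y-y^1\rangle(s),\\
J_{t_j,s}(u^1)-J_{t_j,s}(u^2)&\le\langle p^1,y^1-y^2\rangle(s),\\
J_{s,L'}(u^3)-J_{s,L'}(u^2)&\le\langle p^3,y^2-y^3\rangle(s).
\end{aligned}
$$

The first, third and fourth are instances of (6). For the second, we bound the left-hand side by $\eta+J_{s,t_j+T}(u^1)-J_{s,t_j+T}(\tilde u)$ and then apply (6). Summing and using Lemma 2.3, we find

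$$d_j\le\eta+\langle p^1-p^3,\tilde y-y^2\rangle(s)\le\eta+C\|\tilde y(s)-y^2(s)\|_\infty .$$

By (6) we have $\|\tilde u-u^1\|_{L^2}^2\le2\eta$. Together with (4) and case 2) of Theorem 3.1, this implies

$$\int_{t_{j+1}+D}^{t_{j+1}+2D}\|\tilde y-y^2\|_\infty^2\,\mathrm dt\le C\Big(\eta+\frac{e^{-c\varepsilon D}}D\Big).$$

Choosing $s$ where the integrand is at most its mean gives $d_j\le C\Phi$.

Let $V'$ be the optimal value on $(L,L')$ from the closed-loop state at time $L$. The losses telescope:

$$J_{0,L}(u^{\mathsf{cl}})+V'-V_{L'}=\sum_{j<n}d_j .$$

Finally, apply (6) to the optimal solution on $(0,L')$, once on $(0,L)$ and once on $(L,L')$. Its adjoint state at $L$ is bounded by Lemma 2.3. Hence $V_{L'}\le V_L+V'+C$, which completes the proof. □

*Remark 4.1.* 1) The a-posteriori analysis of [10, Theorem 5.1], which goes back to [17], certifies a POD solution by a number $\Delta$. The certified solution is optimal after a linear term of norm $\Delta$ has been added to the cost. Since the cost is strongly convex with modulus one, we may take $\eta=\Delta^2/2$. Thus the stopping rule $\Delta\le(T-h)^{-1/2}$ guarantees $\mathcal E(u^{\mathsf{cl}})\le C/(h(T-h))$.

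2) Take $h=T/2$, $\eta=0$ and $\varepsilon=e^{-T/(6C_\circ)}$ with $T\ge1$. Since $V_L^\varepsilon\le V_L^0$, the average heating cost exceeds the optimum under *hard* constraints by at most $CT^{-2}$. The mean square violation of the constraints is at most $C\varepsilon^2$, hence exponentially small in $T$. ◊

## 5 Lower bounds

A *controller with preview $T$* is a deterministic rule assigning an admissible control to each instance of the problem. Its control on $(0,t)$ may depend on the time-dependent data only through their values on $(0,t+T)$. Algorithm 1 with $\eta=0$ is an example.

**Theorem 5.1.** *There are $c,C>0$ and a family of instances with the following properties. The instances satisfy Assumptions 1 and 2 with common structural data, where $\Omega=(0,1)^2$, $v=0$ and $m=2$.*

1) *For one instance, independent of $T$ and $\varepsilon$,*
$$\int_0^{T/2}|u_T-u_\infty|^2\,\mathrm dt\ge\frac cT\qquad\text{whenever }T\ge C\text{ and }0\le\varepsilon T\log T\le c .$$
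2) *For the same $T$ and $\varepsilon$, every controller with preview $T$ has $\mathcal E\ge cT^{-2}$ on some instance.*
3) *If $0<\varepsilon\le c$ and $T\ge1/\varepsilon$, every controller with preview $T$ has $\mathcal E\ge\exp(-C\varepsilon T\log(1/\varepsilon))$ on some instance.*

The proof occupies Sections 5.1–5.3.

### 5.1 The room and a duality estimate

Let $\Omega=(0,1)^2$, $\Gamma_{\mathsf c}=\Gamma$, $\lambda=\gamma_{\mathsf c}=1$, $v=0$ and $f=0$. Then $\mathscr S(t,s)=e^{-(t-s)A}$, where $A$ is the Robin Laplacian. Its heat kernel is a product of one-dimensional kernels, so it is continuous and positive on $\overline\Omega\times\overline\Omega$. For $\delta\in(0,1)$ put

$$\zeta=e^{-i\pi/4}(x_1+ix_2),\qquad\phi=\operatorname{Re}e^{-\delta/\zeta},\qquad\varrho(x)=e^{-\delta/(2|x|)} .$$

The function $\phi$ is harmonic and smooth on $\overline\Omega$. Since $|\arg\zeta|\le\pi/4$, we have $|\phi|\le\varrho$.

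The function $\psi=A^{-1}\phi=\int_0^\infty e^{-tA}\phi\,\mathrm dt$ is continuous on $\overline\Omega$. As $\delta\to0$, $\phi$ tends boundedly to $1$, so $\psi(0)\to(A^{-1}1)(0)>0$. We fix $\delta$ such that $\psi_0:=\psi(0)>0$.

The shape functions are

$$b_1=1,\qquad b_2=\partial_n\phi+\phi .$$

Their steady states are $1$ and $\phi$. Fix $\theta_0\ge1$ with $\|e^{-\theta_0A}1\|_\infty\le1/2$. The response of the first heater to a unit step is $1-e^{-tA}1$. By positivity, it has the following property.

**(H)** If $u_1\ge0$ everywhere and $u_1\ge\sigma$ on $(t-\theta_0,t)$, then the response to $u_1$ at time $t$ is at least $\sigma/2$ throughout $\Omega$.

All instances below have $R=4$, $\tau=1/4$ and $y_{\mathsf b}=5+\|b_2\|_\infty$. This upper bound is never active.

For $\chi\in H$ let $k_i^\chi(r)=\int_\Gamma b_ie^{-rA}\chi\,\mathrm dS$. By (3), $|k_i^\chi|\le CK\|\chi\|_1$. Moreover, $k_1^\chi\ge0$ if $\chi\ge0$. For $|\nu|<\omega$ put $G_\nu=\phi-\nu(\nu+A)^{-1}\phi$. Then $e^{\nu t}G_\nu$ solves the state equation with $u=(0,e^{\nu t})$, and Green's formula gives

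$$\int_0^\infty k_1^\chi\,\mathrm dr=\langle\chi,1\rangle,\qquad\int_0^\infty e^{-\nu r}k_2^\chi(r)\,\mathrm dr=\langle\chi,G_\nu\rangle .\tag{11}$$

In particular, $\int k_2^\chi\,\mathrm dr=\langle\chi,\phi\rangle$ and $\int rk_2^\chi\,\mathrm dr=\langle\chi,\psi\rangle$.

Given a bounded function $\mu\ge0$ on $(0,\infty)\times\Omega$, we set

$$q_i(t)=\int_0^\infty k_i^{\mu(t+r)}(r)\,\mathrm dr.$$

For $\varepsilon>0$ we have $\frac12\|w\|_2^2\ge\langle\mu,y_{\mathsf a}-y\rangle-\frac{\varepsilon^2}2\|\mu\|_2^2$. Hence, by Fubini's theorem, any two admissible controls $u,u^*$ satisfy

$$J^\varepsilon_{0,L}(u)\ge\int_0^L\tfrac12|u|^2-q\cdot(u-u^*)+\langle\mu,y_{\mathsf a}-y^*\rangle-\tfrac{\varepsilon^2}2\|\mu\|_2^2\,\mathrm dt-C\sup_{t>L}\|\mu(t)\|_1 .\tag{12}$$

For $\varepsilon=0$ this holds as well, since $\langle\mu,y_{\mathsf a}-y\rangle\le0$ for feasible states.

### 5.2 Example 1: the algebraic regime

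Near the corner, a constant value of $u_2$ has almost no effect, while a change of $u_2$ has to be offset by the first heater. We make this offset available in both directions only during short intervals, which we call gates.

Let $1\le W<P$, $\theta_j=\theta_0+jP$ and $\alpha_j\in\{0,1\}$. The gates are $I_j=[\theta_j,\theta_j+W]$. Put $\alpha(t)=\alpha_j$ on $I_j$ and $\alpha(t)=1$ elsewhere. Let $y_\circ=1$, and let $y^*$ be the state of $u^*=(\alpha,0)$. The constraints are:

- $-1\le u_1\le2$ on the gates, and $1\le u_1\le2$ elsewhere;
- $u_2=0$ and $y_{\mathsf a}=y^*-1$ for $t<\theta_0$;
- $|u_2|\le1$ and $y_{\mathsf a}=y^*-\varrho$ for $t\ge\theta_0$.

By (H), Assumption 2 holds with $u^{\mathsf s}=(\alpha+1,0)$.

Fix $L=\theta_n$. Let $Q$ vanish on $[0,\theta_0)$, interpolate the values $Q(\theta_j)=\alpha_j$ linearly on $[\theta_0,L]$, and equal $\alpha_n$ afterwards. Let $g=\psi_0Q'$ on $(\theta_0,L)$ and $g=0$ before. Thus $g$ equals $g_j=\psi_0(\alpha_{j+1}-\alpha_j)/P$ on $(\theta_j,\theta_{j+1})$.

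**Lemma 5.1.** *For every $\eta>0$ there are $W,P_0,c_0>0$ with the following property. If $P\ge P_0$ and $0\le\varepsilon P\log P\le c_0$, then for all $n$, all $(\alpha_j)$ and all admissible $u$,*

$$J^\varepsilon_{0,L}(u)\ge V_L^0+\tfrac14\|u_2-g\|^2_{L^2(0,L)}-\frac{n\eta}P-C\alpha_n .\tag{13}$$

*Proof.* Put $J^*=\frac12\int_0^L\alpha^2\,\mathrm dt$, and write $\|\cdot\|$ for the norm of $L^2(0,L)$. The symbol $o(\cdot)$ refers to $P\to\infty$ with $W$ fixed, uniformly in $n$ and $(\alpha_j)$.

*Step 1: a feasible control.* Let $\Theta$ be a smooth monotone function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. With $g_{-1}=0$ put

$$\tilde g(t)=\sum_{j<n}(g_j-g_{j-1})\,\Theta\Big(\frac{t-\theta_j}W\Big).$$

The response to the control increment $(\psi_0\tilde g',\tilde g)$ is

$$\tilde g\phi+\tilde g'(\psi_0-\psi)+z,\qquad\text{where }z_t+Az=\tilde g''(\psi-\psi_0),\quad z(0)=0 .$$

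We estimate the three terms for large $P$.

First, $|\tilde g\phi|\le\varrho/2$. The second term vanishes outside the gates. It is bounded by $C/P\le\varrho/2$ where $\varrho\ge P^{-1/2}$. At all other points $|x|\le\delta/\log P$, so the term is $o(1/P)$ by continuity of $\psi$. For the third term we use (3) and $|\tilde g''|\le C/(PW^2)$. Altogether, the response is at least

$$-\varrho-\bar\sigma\sum_{j<n,\ \theta_j\le t}e^{-\omega(t-\theta_j-W)^+},\qquad\text{with }\bar\sigma=\frac{CW^{-2}+o(1)}P .$$

Define

$$\sigma(t)=2\bar\sigma\sum_{j<n,\ \theta_j-\theta_0\le t}e^{-\omega(t-\theta_j-W)^+}.$$

By (H), applied to each summand, the control $(\alpha+\psi_0\tilde g'+\sigma,\tilde g)$ satisfies the hard state constraints on $(0,L)$. It is admissible for large $P$. Moreover,

$$\int_0^L\sigma\,\mathrm dt\le n\,\frac{C/W+o(1)}P,\qquad\|\psi_0\tilde g'+\sigma\|^2+\big|\|\tilde g\|^2-\|g\|^2\big|=n\,o(1/P).$$

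Summation by parts gives

$$\int_0^L\alpha\psi_0\tilde g'\,\mathrm dt=\psi_0\sum_{j<n}\alpha_j(g_j-g_{j-1})=\psi_0\alpha_ng_{n-1}-\|g\|^2 .$$

Therefore

$$V_L^0\le J^*-\tfrac12\|g\|^2+n\,\frac{C/W+o(1)}P+C\alpha_n .\tag{14}$$

*Step 2: a multiplier.* The set $\mathcal A=\{\varrho<P^{-3}\}$ is a quarter disc of radius $\delta/(6\log P)$. Put $\chi=1_{\mathcal A}/|\mathcal A|$ and apply (12) with $\mu=Q\chi$. With $\xi=u_1-\alpha$ we have

$$\tfrac12|u|^2-q\cdot(u-u^*)=\tfrac12\alpha^2+\big[\tfrac12\xi^2+(\alpha-q_1)\xi\big]+\big[\tfrac12u_2^2-q_2u_2\big].$$

By (11), $0\le q_1\le1$. Outside the gates $\alpha=1$ and $\xi\ge0$, so the first bracket is nonnegative. On the gates $|\alpha-q_1|\le CW/P$, so it is at least $-CW^2/P^2$.

The second bracket vanishes for $t<\theta_0$. On $(\theta_j,\theta_{j+1})$ the moments of $k_2^\chi$ give

$$q_2=Q\langle\chi,\phi\rangle+Q'\langle\chi,\psi\rangle+O\big(P^{-1}e^{-\omega(\theta_{j+1}-t)}\big).$$

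Here $|\langle\chi,\phi\rangle|\le P^{-3}$ and $\langle\chi,\psi\rangle=\psi_0+o(1)$. Hence $\|q_2-g\|^2_{L^2(\theta_j,\theta_{j+1})}=o(1/P)$. We insert this into the elementary inequality

$$\tfrac12u_2^2-q_2u_2\ge\tfrac14(u_2-g)^2-\tfrac12g^2-(q_2-g)^2-|q_2-g||g| .$$

Finally, $\langle\mu,y_{\mathsf a}-y^*\rangle\ge-P^{-3}$ and $\|\mu\|_2^2\le C\log^2P$. Thus (12) yields

$$J^\varepsilon_{0,L}(u)\ge J^*-\tfrac12\|g\|^2+\tfrac14\|u_2-g\|^2-n\,\frac{o(1)+C(\varepsilon P\log P)^2}P-C\alpha_n .$$

We subtract (14) and choose first $W$, then $P_0$ and $c_0$. □

We fix $\eta=\psi_0^2/400$ and the corresponding $W$.

*Proof of Theorem 5.1, part 1).* Take the instance with the single gate $I_0$ and $\alpha\equiv1$. Its data are constant in time after $\theta_0+W$. On $(0,T)$ it coincides with the instance of Lemma 5.1 for $P=T-\theta_0$, $n=1$, $\alpha_0=1$ and $\alpha_1=0$. Since $J^\varepsilon_{0,T}(u_T)\le V_T^0$, we infer from (13) that

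$$\Big\|u_{T,2}+\frac{\psi_0}{T-\theta_0}\Big\|_{L^2(\theta_0,T)}\le\frac{\psi_0}{10\sqrt{T-\theta_0}} .\tag{15}$$

Hence $\|u_{T,2}\|_{L^2(0,T/2)}\ge\frac12\psi_0T^{-1/2}$ for large $T$.

Now apply (15) and (10) with the horizon $NT$, where $N\ge2$. They give $\|u_{\infty,2}\|_{L^2(0,T/2)}\le C(NT)^{-1/2}$ with $C$ independent of $N$. For a sufficiently large fixed $N$ this is at most $\frac14\psi_0T^{-1/2}$. The condition $\varepsilon NT\log(NT)\le c_0$ holds if $c$ is small, and the claim follows. □

*Proof of Theorem 5.1, part 2).* Let $P=2T$ and $\alpha_0=1$. The data before $\theta_{j+1}$ do not depend on $\alpha_{j+1}$. Therefore neither does the control on $(\theta_j,\theta_j+T)$. The two possible values of $g_j$ differ by $\psi_0/P$. So we can choose $\alpha_{j+1}$ recursively such that

$$\int_{\theta_j}^{\theta_j+T}|u_2-g_j|^2\,\mathrm dt\ge\frac{T\psi_0^2}{4P^2}=\frac{\psi_0^2}{8P} .$$

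By (13), $J^\varepsilon_{0,\theta_n}(u)-V^0_{\theta_n}\ge cn/P-C$. Since $V^\varepsilon\le V^0$, we obtain $\mathcal E\ge c/P^2$. □

### 5.3 Example 2: the exponential regime

*Proof of Theorem 5.1, part 3).* A controller with preview $T$ also has every longer preview. We may therefore assume $T\ge N/\varepsilon$ with a large constant $N$. Let $\varepsilon$ be small, $\ell=\log(1/\varepsilon)$, $\mathcal A=\{\varrho<\varepsilon^2\}$ and $\chi=1_{\mathcal A}/|\mathcal A|$. Then $|\mathcal A|$ is a constant multiple of $\ell^{-2}$.

*Step 1: a slow mode.* Uniformly on $\mathcal A$ we have $G_\nu=-\nu\psi_0(1+o(1))+O(\varepsilon^2)$ as $\varepsilon,\nu\to0$. By the intermediate value theorem there is a $\nu$ with

$$c\varepsilon\ell\le\nu\le C\varepsilon\ell,\qquad\int_{\mathcal A}G_\nu G_{-\nu}\,\mathrm dx=-\varepsilon^2 .\tag{16}$$

By (11), the multiplier $-\varepsilon^{-2}e^{\nu t}G_\nu1_{\mathcal A}$ then produces $q_2(t)=e^{\nu t}$. The constant multiplier $\chi$ produces $q_2=\bar u:=\langle\chi,\phi\rangle$.

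*Step 2: the instances.* Let $\theta_j=\theta_0+4jT$ and $\alpha_j\in\{-1,1\}$. Call $[\theta_j,\theta_j+3T)$ the *free* part of the cycle $[\theta_j,\theta_{j+1})$, and its last quarter the *frozen* part. On this cycle put

$$g(t)=\alpha_j\varepsilon^3e^{\nu(t-\theta_{j+1})},\qquad\mu=\chi-\varepsilon^{-2}gG_\nu1_{\mathcal A},$$

and let $\mu=0$ before $\theta_0$. Then $0\le\mu\le2\chi$.

Let $u^*=(2,\bar u+g)$ on the free parts and $u^*=(2,\bar u)$ at all other times. Let $y^*$ be its state, starting from $y_\circ=\bar y:=2+\bar u\phi$. The constraints are:

- $2\le u_1\le3$;
- $|u_2|\le1$ on the free parts, and $u_2=\bar u$ at all other times;
- on $\mathcal A$, $y_{\mathsf a}=\bar y+\varepsilon^2\chi$ during the free parts and $y_{\mathsf a}=y^*+\varepsilon^2\mu$ during the frozen parts;
- $y_{\mathsf a}=\bar y-1$ outside $\mathcal A$ and before $\theta_0$.

Since $|y^*-\bar y|\le C\varepsilon^3$, Assumption 2 holds with $u^{\mathsf s}=(3,\bar u)$.

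*Step 3: near-optimality of $u^*$.* On $\mathcal A$ and for $t\ge\theta_0$, let $z=y_{\mathsf a}-y^*-\varepsilon^2\mu$. It vanishes during the frozen parts. During a free part it is the restriction of $\bar y+gG_\nu-y^*$, which solves the homogeneous equation. By (4), the value of this function at $\theta_j$ is bounded by $C\varepsilon^3(e^{-4\nu T}+e^{-\omega T})$. Thus the squared $L^2$ norm of $z$ over one cycle is at most $C\varepsilon^6e^{-8\nu T}$. Moreover,

$$\tfrac12\|w^*\|_2^2\le\langle\mu,y_{\mathsf a}-y^*\rangle-\tfrac{\varepsilon^2}2\|\mu\|_2^2+\tfrac1{2\varepsilon^2}\|z\|_{L^2(\mathcal A)}^2 .$$

From $q_1\le2$ we get $(u_1^*-q_1)(u_1-u_1^*)\ge0$ for every admissible $u$. On a free part, $q_2$ differs from $u_2^*$ only because $g$ ceases to be a pure exponential at $\theta_{j+1}$. Hence $|q_2-u_2^*|\le C\varepsilon e^{-\omega(\theta_{j+1}-t)}$ there. At all other times $u_2=u_2^*$. With $L=\theta_n$, we conclude from (12) that

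$$J^\varepsilon_{0,L}(u)-J^\varepsilon_{0,L}(u^*)\ge\tfrac14\|u_2-u_2^*\|^2_{L^2(0,L)}-Cn\big(\varepsilon^4e^{-8\nu T}+\varepsilon^2e^{-2\omega T}\big)-C .$$

By (16) we can fix $N$ such that $e^{-2\nu T}\le\varepsilon^3$. Since $\nu$ is small compared with $\omega$, the error per cycle is then at most $C\varepsilon^7e^{-6\nu T}$.

*Step 4: choice of the signs.* The sign $\alpha_j$ enters the data only from $\theta_j+3T$ on. The control on $(\theta_j+T,\theta_j+2T)$ is therefore independent of it. On this interval $|g|\ge\varepsilon^3e^{-3\nu T}$. One of the two signs thus contributes at least $T\varepsilon^6e^{-6\nu T}$ to $\|u_2-u_2^*\|^2$. Choosing the signs recursively, we obtain

$$\mathcal E\ge\tfrac1{32}\varepsilon^6e^{-6\nu T}\ge e^{-C\varepsilon\ell T},$$

where the last step uses (16) and $\varepsilon T\ge1$. □

### 5.4 Example 3: short horizons

The logarithmic condition in Theorem 4.1 cannot be weakened beyond its constant.

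**Theorem 5.2.** *There are fixed structural data, with $\Omega=(0,1)$, $v=0$ and $m=1$, and constants $c,C>0$ with the following property. For every $T\ge1$ there is an instance satisfying Assumptions 1 and 2 on which Algorithm 1, with $\eta=0$ and any $h\in(0,T)$, has*

$$\mathcal E(u^{\mathsf{cl}})\ge c\,\varepsilon^{-2}e^{-CT}-\tfrac12\qquad\text{for all }0<\varepsilon\le1 .$$

*In particular, $\mathcal E(u^{\mathsf{cl}})\ge c/\varepsilon-\frac12$ if $T\le C^{-1}\log(1/\varepsilon)$. For $\varepsilon=0$ the algorithm runs into an infeasible problem.*

*Proof.* Let $\Gamma_{\mathsf c}=\{0,1\}$, $\lambda=\gamma_{\mathsf c}=1$, $f=0$, $y_\circ=0$, $b_1(0)=-1/4$, $b_1(1)=1$ and $0\le u\le1$. All states satisfy $|y|\le1$. The steady state for $u=1$ is $1/6+5x/12$.

For $\nu>0$ let $\Psi$ solve $\nu\Psi-\Psi''=1_{(0,1/2)}$ with homogeneous Robin conditions. With $\Xi(x)=\cosh(\sqrt\nu x)+\sinh(\sqrt\nu x)/\sqrt\nu$, the Green's function gives

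$$\frac{\Psi(1)}{\Psi(0)}=\frac{\int_0^{1/2}\Xi\,\mathrm dx}{\int_{1/2}^1\Xi\,\mathrm dx}\to0\qquad(\nu\to\infty).$$

We fix $\nu$ with $\Psi(1)\le\Psi(0)/4$. Since $u\ge0$, every state then satisfies

$$\frac{\mathrm d}{\mathrm dt}\langle y,\Psi\rangle\le\nu\langle y,\Psi\rangle-\int_0^{1/2}y\,\mathrm dx .\tag{17}$$

Let $\delta>0$ be small and $W,N$ large, and put $\delta_T=\delta e^{-\nu T}$ and $P=(N+1)T+W$. We take $y_{\mathsf b}=2$, and $y_{\mathsf a}=-2$ for $x\ge1/2$. For $x<1/2$ we let $y_{\mathsf a}$ be $P$-periodic in time with

$$y_{\mathsf a}=\begin{cases}-2&\text{on }[0,NT),\\-\delta_T&\text{on }[NT,(N+1)T),\\1/12&\text{on }[(N+1)T,P).\end{cases}$$

For large $N$ the state of $u^{\mathsf s}=1$ exceeds $1/8$ after time $N$. So Assumption 2 holds with $\tau=1/24$.

Consider any period, and measure time from its beginning. Whenever the zero control is feasible on the current horizon, it is the optimal plan. Hence $u^{\mathsf{cl}}=0$ on $[T,(N-1)T]$. If $N$ is large in terms of $\delta$, this gives

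$$\|y((N-1)T)\|_\infty\le Ce^{-\omega(N-2)T}\le\delta_T.$$

By the maximum principle, the plans made up to time $NT$ then vanish as well, and $\|y(NT)\|_\infty\le\delta_T$.

We multiply (17) by $e^{-\nu(t-NT)}$ and integrate over $(NT,P)$. This yields

$$\int_{NT}^Pe^{-\nu(t-NT)}\int_0^{1/2}(y_{\mathsf a}-y)\,\mathrm dx\,\mathrm dt\ge e^{-\nu T}\Big(\frac{1-e^{-\nu W}}{24\nu}-Ce^{-\nu W}-C\delta\Big).$$

We fix $W$ and $\delta$ so that the bracket is positive, and then fix $N$. The closed loop thus violates the constraints in every period, which settles the case $\varepsilon=0$. For $\varepsilon>0$, the Cauchy–Schwarz inequality shows that each period costs at least $c\varepsilon^{-2}e^{-2\nu T}$. Since $P\le CT$ and $V_L^\varepsilon\le L/2$, the claim follows. □

## 6 Conclusions

Under a uniform Slater condition, the economic heating problem with bounded time-dependent convection has a turnpike, with constants independent of the regularization. In the worst case its exponential character is due to the regularization alone, and it appears only on horizons of order $1/\varepsilon$, up to a logarithmic factor. On the other hand, MPC without terminal conditions needs a horizon of order $\log(1/\varepsilon)$ to be reliable. Between these thresholds the worst-case excess cost of MPC with sampling period $T/2$ is of order $T^{-2}$, and no deterministic controller with the same preview does better. POD models that are certified as in Remark 4.1 retain this order.

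Three questions are not settled here. The first is the logarithmic gap at the second threshold and in the exponential rate. The second is whether the factor $1/h$ in Theorem 4.1 is sharp for sampling periods much shorter than $T$. The third is whether the lower bounds persist for nonnegative shape functions.
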